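\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true, urlcolor=blue, linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Stability Bounds for Shared Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $n$ probability measures are given on subsets of a measurable space, and that any $k$ of them are close to conditional distributions of one measure. How close is the whole family to having this property? When closeness is measured by odds ratios, we find the best constant for every $k\ge2$ and every overlap complex with an edge. It is an isoperimetric constant, finite exactly when cycles of length at most $k$ span the first real homology. The case of pairs and zero error is the criterion of Biesel, McSwiggen, Theodosopoulos and Titelbaum. For fixed $k$, the largest finite constant is $\exp(n^{1+\Theta(1/k)})$. In total variation we prove a H\"older bound with exponent $1/\lceil n/2\rceil$, provided that no more than $k$ of the subsets form a chordless ring. This exponent is best possible whenever $k<n$, and on a longer ring no bound of this kind holds.
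\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}

If every small committee drawn from a population can nearly reconcile its beliefs, can the population as a whole nearly do so? Beliefs are known only up to some error, so a test of agreement is useful only if it tolerates error. In this paper we determine how much error such tests can tolerate.

We use the model of Biesel, McSwiggen, Theodosopoulos and Titelbaum \cite{BMTT}. Each agent $i$ in a finite set $I$ has a \emph{credence function} $P_i$, a probability measure on a measurable subset $A_i$ of a common space $A$. An \emph{ur-prior} for a group of agents is a probability measure whose conditionalization on $A_i$ is $P_i$ for each member $i$. The \emph{overlap complex} $\X$ records the groups whose members all give positive probability to the intersection of their sets. The main theorem of \cite{BMTT} says that ur-priors for all pairs guarantee an ur-prior for $I$, for every collection with overlap complex $\X$, if and only if $H^1(\X,\R)=0$.

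We extend this theorem from pairs to groups of any size, and from exact to approximate agreement. The \emph{odds defect} $D(J)$ of a group $J$ is the least $r$ such that one prior reproduces all the odds of all its members to within a factor $e^r$. Write $D_k$ for the largest odds defect of a group of at most $k$ agents. We compare $D(I)$ with $D_k$ by means of a \emph{filling constant} $F_k(\X)$ (Definition \ref{def:filling}). The following is proved as Theorem \ref{thm:main}.

\begin{theorem}\label{thm:intro-main}
Let $\X$ be a finite simplicial complex with at least one edge, and let $k\ge2$. These conditions are equivalent:
\begin{itemize}
\item Whenever a collection of agents has overlap complex $\X$ and each group of at most $k$ agents has an ur-prior, the whole collection has one.
\item Cycles of length at most $k$ span $H_1(\X,\R)$.
\item $F_k(\X)$ is finite.
\end{itemize}
When they hold, every collection with overlap complex $\X$ satisfies
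\[D(I)\le F_k(\X)\,D_k,\]
and equality is attained for every prescribed finite value of $D_k$.
\end{theorem}

For $k=2$ the homological condition says that $H_1(\X,\R)=0$, which recovers the theorem of \cite{BMTT}. If also $\dim\X\le2$, the best constant is
\[F_2(\X)=1+3\max_\gamma\frac{\Area(\gamma)}{\operatorname{length}(\gamma)},\]
where $\gamma$ ranges over cycles and area is measured with real $2$-chains. Thus the exact problem asks whether every loop can be filled, and the approximate problem asks how much area this takes.

Two further questions arise. First, what happens if we measure errors in probabilities instead of odds? Let $V(J)$ and $V_k$ be the corresponding defects in total variation. A \emph{ring} is a cyclic sequence of at least three agents in which each consecutive pair shares a state that the other agents of the sequence exclude. Theorem \ref{thm:tv} gives the following answer.

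\begin{theorem}\label{thm:intro-tv}
Let $k\ge 2$. If the sets of $n$ agents contain no ring of length greater than $k$, then for all credence functions on these sets
\[V(I)\le C\,n\,V_k^{1/\lceil n/2\rceil},\]
with $C$ an absolute constant. For each $n>k$ there are such sets for which no larger exponent works, whatever the constant. The agents of a ring of length greater than $k$ can have $V_k=0$ and joint defect at least $1/3$.
\end{theorem}

Second, how large can the constant in Theorem \ref{thm:intro-main} be? Let $\Phi_k(n)$ be the largest finite value of $F_k(\X)$ over complexes with at most $n$ vertices.

\begin{theorem}\label{thm:intro-growth}
For each $k\ge2$ there are $c_k,C_k>0$ such that, for large $n$,
\[c_k\,n^{1+1/k}\le\log\Phi_k(n)\le C_k\,n^{1+1/\lfloor k/2\rfloor}.\]
Moreover, $\log\Phi_2(n)=\Theta(n^2)$ and $\log\Phi_4(n)=\Theta(n^{3/2})$. All the lower bounds hold for contractible two-dimensional complexes.
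\end{theorem}

So even in the absence of holes, pairs may need to agree to order $n^2$ digits before the population is guaranteed to agree to one. Larger groups reduce this requirement, but no fixed group size makes it linear in $n$.

The rest of this introduction reviews earlier work. Section \ref{sec:definitions} contains definitions and examples, and Section \ref{sec:fillings} introduces the filling constants. The three theorems are proved in Sections \ref{sec:main}, \ref{sec:tv} and \ref{sec:growth}. Section \ref{sec:future} lists some remaining questions.

\subsection{Background and related literature}

The closest work is \cite{BMTT}, which builds on Biesel's gluing theorem for agents who all give positive probability to a common event \cite{Biesel}. Both papers treat exact agreement between pairs. Our Lemma \ref{lem:realize} borrows from \cite{BMTT} the device of using one state for each face of the complex.

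It is well known that exact compatibility can be expressed by product identities around cycles; see Slavkovic and Sullivant \cite{SS} and Morton \cite{Morton} in statistics, and Rodrigues-Neto \cite{RN} in economics. Hellwig \cite{Hellwig} showed that short cycles suffice under a positivity assumption. Measures of near compatibility appear in \cite{ACS,Hellman}. Our question is how the defect of a population depends on the defects of its small groups.

Several of our tools are also established. Maximum cycle means give the best uniform approximation of pairwise comparison matrices \cite{EvdD}, and Theorem \ref{thm:cycle} adapts this principle to measures. The duality between filling norms and bounded cochains is standard in the study of hyperbolicity; see \cite{MPSV} and its references. Absence of rings is Fagin's $\beta$-acyclicity \cite{Fagin}. The splitting of a cycle identity along a chord is familiar from toric ideals of bipartite graphs \cite{OH}, and Theorem \ref{thm:intro-tv} rests on a quantitative form of it.

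The order $\exp(\Theta(n^2))$ for $k=2$ in Theorem \ref{thm:intro-growth} has close precedents. It is the order of the largest torsion in a $2$-complex \cite{Kalai,Newman}, and Black, Maxwell and Nayyeri \cite{BMN} proved the analogous result for inverse spectral gaps. Torsion in flag complexes is studied in \cite{Flag}. We take from this literature the use of determinants for upper bounds and of repeated doubling for lower bounds. What we add is control of all short cycles, which brings in greedy spanners \cite{ADDJS} and the triple systems of Lazebnik and Verstra\"ete \cite{LV}.

\section{Definitions and examples}\label{sec:definitions}

Throughout, $I$ is finite, $k\ge2$, and all agents use the $\sigma$-algebra of $A$. We extend each $P_i$ by zero to $A$, and write $A_{ij}=A_i\cap A_j$ and $P|_B=P(\,\cdot\cap B)/P(B)$. A \emph{group} is a nonempty subset of $I$.

\begin{definition}[Ur-prior and overlap complex \cite{BMTT}]
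A \emph{prior} for a group $J$ is a probability measure $P$ on $A$ with $P(A_i)>0$ for all $i\in J$. It is an \emph{ur-prior} for $J$ if $P|_{A_i}=P_i$ for all $i\in J$. The faces of the \emph{overlap complex} $\X$ are the groups $J$ with $P_i(\bigcap_{j\in J}A_j)>0$ for all $i\in J$.
\end{definition}

Hilbert's projective distance between probability measures is
\[d(P,Q)=\inf\{\log(b/a): 0<a\le b,\ aQ\le P\le bQ\}\in[0,\infty].\]
It is the logarithm of the largest factor by which $P$ and $Q$ disagree about the odds of one event against another. We write $\|P-Q\|\in[0,2]$ for the total variation norm.

\begin{definition}[Defects]
The \emph{odds defect} and \emph{variation defect} of $J$ are
\[D(J)=\inf_P\max_{i\in J}d(P|_{A_i},P_i),\qquad
V(J)=\inf_P\max_{i\in J}\bigl\|P|_{A_i}-P_i\bigr\|,\]
where $P$ ranges over priors for $J$. Set $D_k=\max_{|J|\le k}D(J)$ and $V_k=\max_{|J|\le k}V(J)$.
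\end{definition}

\begin{remark}
We read pairwise compatibility as the existence of an ur-prior for each pair, as in the introduction of \cite{BMTT}. The formal Definition 2.2 there is slightly weaker, since it imposes no condition when just one of $P_i(A_{ij})$ and $P_j(A_{ij})$ vanishes. That case must be excluded. If $P_1$ is uniform on $\{a,b\}$ and $P_2$ is the point mass at $c$ on $\{b,c\}$, then $\X$ consists of two points, yet no ur-prior exists. In our notation such a pair has infinite odds defect.
\end{remark}

The odds defects in the next two examples can be read off from Theorem \ref{thm:cycle}.

\begin{example}\label{ex:hollow}
Three detectives consider suspects $x_1,x_2,x_3$, with indices modulo $3$. Detective $i$ has narrowed the list to $A_i=\{x_i,x_{i+1}\}$ and favors $x_i$ by two to one. The overlap complex is an unfilled triangle. Each pair has an ur-prior, so $D_2=0$, but $D(I)=\log2$.
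\end{example}

\begin{example}\label{ex:filled}
Now add a fourth suspect, to whom each detective gives probability $t\in(0,1)$, and keep the other odds unchanged. The triangle is now filled. For every $t$ we have $D_2=\frac12\log2$ and $D(I)=\log2$, so the pairs detect half of the odds defect. Total variation behaves differently. As $t\to0$ we have $V_2\to0$. But every prior has $P(x_i)\le P(x_{i+1})$ for some $i$, so $V(I)\ge(1-t)/3$. Vanishing cohomology therefore does not give stability in total variation.
\end{example}

\section{Introduction to filling constants}\label{sec:fillings}

Let $\X$ be a finite simplicial complex with at least one edge. Each edge gives two \emph{arcs}, $(i,j)$ and $(j,i)$. A \emph{cycle} $\gamma$ is a cyclic sequence of $|\gamma|\ge2$ distinct vertices, consecutive ones being adjacent. We identify it with the formal sum of its arcs. A cycle of length two is a \emph{digon}. A cycle is \emph{short} if its length is at most $k$, and \emph{facial} if its vertices form a face. Digons are both short and facial.

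Setting $(j,i)=-(i,j)$ turns a real combination $z$ of arcs into a simplicial $1$-chain $[z]$. The kernel of this map is spanned by the digons. The images of all cycles span the closed $1$-chains, and the images of the facial cycles span the boundaries.

A \emph{weight} is a real function $w$ on arcs, extended linearly. It is \emph{admissible} if $w(\beta)\ge0$ for all facial cycles $\beta$. We will repeatedly use the following standard fact.

\begin{lemma}\label{lem:potential}
Let $\omega$ be a real function on the arcs of a finite directed graph. There are numbers $c_i$ with $c_j-c_i\le\omega(i,j)$ on all arcs if and only if $\omega$ has nonnegative sum on every directed cycle.
\end{lemma}

\begin{proof}
For necessity, sum around the cycle. For sufficiency, let $c_j$ be the least weight of a walk, possibly empty, ending at $j$.
\end{proof}

\begin{definition}[Filling constant]\label{def:filling}
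A \emph{$k$-filling} of a cycle $\gamma$ is an identity between combinations of arcs
\begin{equation}\label{eq:filling}
\gamma+\sum_{\beta\text{ facial}}b_\beta\,\beta=\sum_{\tau\text{ short}}a_\tau\,\tau,\qquad a_\tau,b_\beta\ge0.
\end{equation}
Let $\cost_k(\gamma)$ be the least value of $\sum a_\tau|\tau|$ over all $k$-fillings, or $\infty$ if there are none. The \emph{filling constant} is
\[F_k(\X)=\max_\gamma\frac{\cost_k(\gamma)}{|\gamma|}\in[1,\infty].\]
\end{definition}

Let $\Area(\gamma)$ be the least $\ell^1$-norm of a real $2$-chain with boundary $[\gamma]$, or $\infty$ if there is none, and let $h(\X)=\max_\gamma\Area(\gamma)/|\gamma|$.

\begin{lemma}\label{lem:filling}
The filling constants have the following properties.
\begin{enumerate}
\item $\cost_k(\gamma)$ is the supremum of $w(\gamma)$ over admissible weights with $w(\tau)\le|\tau|$ for all short $\tau$. The supremum is attained if it is finite.
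\item $F_k(\X)<\infty$ if and only if the short cycles span $H_1(\X,\R)$.
\item $1+h(\X)\le F_2(\X)\le1+3h(\X)$, with equality on the right if $\dim\X\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The maximization is a linear program for which $w=0$ is feasible, and its dual is the minimization in Definition \ref{def:filling}.

(2) A filling expresses the homology class of $\gamma$ through short cycles. Conversely, suppose that $[\gamma]+\sum b_\beta[\beta]=\sum a_\tau[\tau]$ with real coefficients. Reversing cycles where necessary makes the coefficients nonnegative. The two sides of \eqref{eq:filling} then differ by a combination of digons. Since digons may be added to either side, we obtain a filling.

(3) For $k=2$, the right side of \eqref{eq:filling} is an arbitrary nonnegative combination of digons. Counting arcs on the left gives
\[\cost_2(\gamma)=|\gamma|+\min\Bigl\{\sum b_\beta|\beta| : b_\beta\ge0,\ \sum b_\beta[\beta]=-[\gamma]\Bigr\}.\]
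Using only boundaries of triangles gives the value $3\Area(\gamma)$. If $\dim\X\le2$, these are the only facial cycles with $[\beta]\ne0$. In any dimension a facial cycle $\beta$ bounds $|\beta|-2$ triangles, so the minimum is at least $\Area(\gamma)$.
\end{proof}

\begin{example}\label{ex:simplex}
A full simplex on at least three vertices has $F_2=2$. Adding to $\gamma$ its reverse gives a filling of cost $2|\gamma|$, and if $|\gamma|\ge3$ then each arc of $\gamma$ needs its own digon.
\end{example}

\begin{example}
The complex in \cite[Example 2.6]{BMTT} is a triangle subdivided into three. Its outer cycle has area $3$ and the largest ratio of area to length, so $F_2=4$. The complex in \cite[Example 2.7]{BMTT} is the boundary of a tetrahedron. Its cycles of lengths $3$ and $4$ have areas $1$ and $2$, so $F_2=5/2$.
\end{example}

\section{Fillings and approximate ur-priors}\label{sec:main}

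We begin with a formula for the odds defect of any group. Suppose that $D_2<\infty$, and put $\lambda=\sum_iP_i$. On $A_{ij}$, each of $P_i$ and $P_j$ is bounded by a multiple of the other. Hence $P_i\le\lambda\le KP_i$ on $A_i$ for some $K$, and
\[u_i=\log\frac{dP_i}{d\lambda}\]
may be taken bounded on $A_i$. It follows that $J\in\X$ exactly when $\lambda(\bigcap_{j\in J}A_j)>0$. Define the \emph{weight of the collection} by
\[w(i,j)=\esssup_{A_{ij}}\,(u_j-u_i).\]
Here and below, statements about densities hold $\lambda$-almost everywhere. This weight is admissible: at almost every point common to the sets of a facial cycle, the differences $u_j-u_i$ are bounded by $w(i,j)$ and sum to zero.

\begin{theorem}\label{thm:cycle}
If $D_2<\infty$, then for every group $J$
\[D(J)=\max_\gamma\frac{w(\gamma)}{|\gamma|},\]
where $\gamma$ ranges over the cycles with vertices in $J$, and an empty maximum is $0$. The infimum defining $D(J)$ is attained. In particular, $D(J)=0$ if and only if $J$ has an ur-prior.
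\end{theorem}

\begin{proof}
Suppose that $d(P|_{A_i},P_i)<r$ for all $i\in J$. Then $P$ has a density $e^u$ with respect to $\lambda$ on $\bigcup_{i\in J}A_i$, and there are constants $c_i$ such that
\begin{equation}\label{eq:sandwich}
u_i+c_i\le u\le u_i+c_i+r\quad\text{on }A_i\qquad(i\in J).
\end{equation}
On $A_{ij}$ this gives $u_j+c_j\le u_i+c_i+r$, so $w(i,j)\le r+c_i-c_j$. Summing around a cycle gives $w(\gamma)\le r|\gamma|$.

Conversely, let $r$ be the maximum in the statement. It is nonnegative because digons have nonnegative weight. Lemma \ref{lem:potential}, applied to $r-w$, provides constants with $w(i,j)\le r+c_i-c_j$ on all arcs within $J$. On $\bigcup_{i\in J}A_i$ define
\[u(x)=\max\{u_j(x)+c_j: j\in J,\ x\in A_j\}.\]
Since $A_{ij}$ is null when $\{i,j\}\notin\X$, this function satisfies \eqref{eq:sandwich}. Normalizing the finite measure $e^u\lambda$ on this union gives a prior with $d(P|_{A_i},P_i)\le r$ for all $i\in J$.
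\end{proof}

For an edge $\{i,j\}$ the formula reads $D(\{i,j\})=\frac12d(P_i|_{A_{ij}},P_j|_{A_{ij}})$. Thus $2D_2$ is the largest disagreement left when two overlapping agents pool their evidence.

Sharpness will follow from the fact that admissibility is the only constraint on $w$.

\begin{lemma}\label{lem:realize}
Every admissible weight $w$ on $\X$ is the weight of a collection of agents on a finite space, with overlap complex $\X$ and $D_2<\infty$.
\end{lemma}

\begin{proof}
For each face $\sigma$, Lemma \ref{lem:potential} gives $v_\sigma:\sigma\to\R$ with $v_\sigma(j)-v_\sigma(i)\le w(i,j)$ for distinct $i,j\in\sigma$. Fix a small $\eta>0$ and introduce three kinds of states.
\begin{itemize}
\item For each arc $(i,j)$, a state $x_{ij}$ lying only in $A_i$ and $A_j$, with $P_i(x_{ij})=\eta$ and $P_j(x_{ij})=\eta e^{w(i,j)}$.
\item For each face $\sigma$ with $|\sigma|\ge3$, a state $x_\sigma$ lying in $A_i$ exactly when $i\in\sigma$, with $P_i(x_\sigma)=\eta e^{v_\sigma(i)}$.
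\item For each $i$, a state lying only in $A_i$, which carries the remaining mass of $P_i$.
\end{itemize}
For small $\eta$ all these masses are positive, so the overlap complex is $\X$ and $D_2<\infty$. On $A_{ij}$, the function $\log(P_j/P_i)$ equals $w(i,j)$ at $x_{ij}$. It equals $-w(j,i)\le w(i,j)$ at $x_{ji}$, and it is at most $w(i,j)$ at each $x_\sigma$. Its maximum is therefore $w(i,j)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X$ be a finite simplicial complex on $I$ with at least one edge, and let $k\ge2$.
\begin{enumerate}
\item If cycles of length at most $k$ span $H_1(\X,\R)$, then $F_k(\X)<\infty$, and every collection with overlap complex $\X$ satisfies $D(I)\le F_k(\X)D_k$. For each $\varepsilon\in[0,\infty)$, some such collection on a finite space has $D_k=\varepsilon$ and $D(I)=F_k(\X)\varepsilon$.
\item Otherwise $F_k(\X)=\infty$, and there are collections with overlap complex $\X$ in which every group of at most $k$ agents has an ur-prior, while $D(I)$ is arbitrarily large.
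\end{enumerate}
\end{theorem}

\begin{proof}
The assertions about finiteness are Lemma \ref{lem:filling}(2).

(1) We may assume that $D_k<\infty$. Let $w$ be the weight of the collection and let $r>D_k$. By Theorem \ref{thm:cycle}, the admissible weight $w/r$ has value at most $|\tau|$ on each short cycle $\tau$. Lemma \ref{lem:filling}(1) gives
\[w(\gamma)\le r\cost_k(\gamma)\le rF_k(\X)|\gamma|\]
for all $\gamma$. Hence $D(I)\le rF_k(\X)$, and we let $r$ decrease to $D_k$.

For equality, choose $\gamma$ attaining $F_k(\X)$ and $w$ attaining the supremum in Lemma \ref{lem:filling}(1). Realize $\varepsilon w$ by Lemma \ref{lem:realize}. Theorem \ref{thm:cycle} gives $D_k\le\varepsilon$ and $D(I)\ge F_k(\X)\varepsilon$. The inequality just proved forces equality in both.

(2) Some nonzero linear functional on $H_1(\X,\R)$ vanishes on the short cycles. Represent it by a cocycle $w$. As a weight, $w$ vanishes on short and facial cycles and is positive on some cycle. Realize $tw$ for large $t$ and apply Theorem \ref{thm:cycle}.
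\end{proof}

Together with the last sentence of Theorem \ref{thm:cycle}, this proves Theorem \ref{thm:intro-main}. By Example \ref{ex:simplex}, agents who all give positive probability to $\bigcap_iA_i$ satisfy $D(I)\le2D_2$, however many there are. This is a stable form of the theorem of \cite{Biesel}, and Example \ref{ex:filled} attains equality.

\section{Rings and total variation}\label{sec:tv}

Example \ref{ex:filled} shows that an overlap of small probability is nearly invisible in total variation. We therefore fix the nonempty sets $A_i$ and allow arbitrary credence functions on them.

\begin{definition}[Ring]
A \emph{ring} of length $\ell\ge3$ is a cyclic sequence of distinct agents $i_1,\dots,i_\ell$ for which there are states $x_1,\dots,x_\ell$ such that $x_t\in A_{i_s}$ if and only if $s\in\{t,t+1\}$ modulo $\ell$.
\end{definition}

\begin{theorem}\label{thm:tv}
Let $k\ge2$, $n=|I|$ and $m=\lceil n/2\rceil$.
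\begin{enumerate}
\item If there is no ring of length greater than $k$, then all credence functions on the sets $A_i$ satisfy $V(I)\le3\cdot10^4\,n\,V_k^{1/m}$.
\item The agents of any ring $J$ can be given credence functions such that each proper subgroup of $J$ has an ur-prior, while $V(J)\ge1/3$.
\item If $n>k$, there are finite sets as in (1), and credence functions depending on $\theta$, such that $V_k=O(\theta^m)$ and $V(I)=\Omega(\theta)$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

The hypothesis of (1) passes to subgroups. So (1) and (2) characterize the families of sets for which the test is stable \emph{on every subpopulation}.

\begin{proof}[Proof of (1)]
Assume that $V(I)>0$ and set $\theta=V(I)/(8n)\le1/(4n)$.

\emph{Step 1: finding an inconsistent cycle.} We claim that no positive numbers $c_i$ satisfy
\begin{equation}\label{eq:scales}
c_jP_j(E)-c_iP_i(E)\le\theta(c_i+c_j)\quad\text{for all }i\ne j\text{ and measurable }E\subseteq A_{ij}.
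\end{equation}
Suppose that they do, and order the agents so that $c_i$ is nondecreasing. Let $\nu$ be the measure equal to $c_iP_i$ on $A_i\setminus\bigcup_{s<i}A_s$ for each $i$, and zero elsewhere. For $i<j$, the restriction of $c_iP_i-c_jP_j$ to $A_{ij}$ has norm at most $2\theta(c_i+c_j)\le4\theta c_j$. So the restriction of $\nu/c_j$ to $A_j$ is within $4(n-1)\theta<1$ of $P_j$. It is therefore nonzero, and normalizing it at most doubles the error. This gives $V(I)\le8(n-1)\theta$, a contradiction.

Condition \eqref{eq:scales} is automatic unless $P_j(E)>\theta$. In that case it says that
\[\log c_j-\log c_i\le\log\frac{P_i(E)+\theta}{P_j(E)-\theta},\]
and the right side is at least $\log\theta$. Take the infimum over $E$ and apply Lemma \ref{lem:potential}. We obtain distinct agents, which we label $1,\dots,\ell$ cyclically with $2\le\ell\le n$, and events $E_t\subseteq A_t\cap A_{t+1}$, such that $a_t=P_t(E_t)$ and $b_t=P_{t+1}(E_t)$ satisfy
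\[b_t>\theta,\qquad\prod_t\frac{a_t+\theta}{b_t-\theta}<1.\]

\emph{Step 2: balancing the cycle.} The numbers $(a_t+\theta/2)/(b_t-\theta/2)$ lie in $[\theta/3,3/\theta]$ and have product less than $1$. Increase them within this interval until the product is $1$, and write the results as $c_{t+1}/c_t$, with $c_t>0$ and $\max_tc_t=1$. Every consecutive pair of agents has a member within $m-1$ steps of an agent with $c_s=1$. Therefore
\[c_{t+1}b_t-c_ta_t\ge\frac\theta2(c_t+c_{t+1})\ge\frac\theta2\Bigl(\frac\theta3\Bigr)^{m-1}.\]
Partition $E_t$ into at most $2^{n-2}$ pieces according to membership in the sets $A_s$. One piece $B_t$ satisfies
\begin{equation}\label{eq:gap}
g_t\coloneqq c_{t+1}P_{t+1}(B_t)-c_tP_t(B_t)\ge2^{1-n}3^{1-m}\theta^m.
\end{equation}
Put $\mu_t=c_{t+1}P_{t+1}(B_t)$, so that $\mu_t\ge g_t>0$.

Form a bipartite graph $\Gamma$ with one vertex for each agent $s\le\ell$ and one for each index $t\le\ell$, joining $s$ to $t$ when $B_t\subseteq A_s$. When they are not joined, $B_t$ is disjoint from $A_s$. Label the edges by
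\[r(s,t)=c_sP_s(B_t)/\mu_t.\]
Fix $\varepsilon>V_k$ and put $\eta=\varepsilon/\min_t\mu_t$.

\emph{Step 3: splitting along chords.} We prove the following by induction on $h\ge2$.
\begin{quote}
Let a cycle of $\Gamma$ have $2h$ edges, called alternately high and low, and let $\eta\le\delta\le17^{1-h}$. If $r\ge1-\delta$ on the high edges and $r\le1+\delta$ on the low edges, then $|r-1|\le17^{h-1}\delta$ on all its edges.
\end{quote}
Suppose first that the cycle has no chord. Then $h=2$ or its agents form a ring, so $h\le k$. These agents have a prior $P$ with $\|P|_{A_s}-P_s\|\le\varepsilon$ for each of them. On the edges of the cycle, the nonnegative numbers
\[r'(s,t)=\frac{c_s}{P(A_s)}\cdot\frac{P(B_t)}{\mu_t}\]
are within $\eta$ of $r(s,t)$. Thus $r'\ge1-2\delta$ on high edges and $r'\le1+2\delta\le(1-2\delta)^{-1}$ on low edges. The product of $r'$ over the high edges equals its product over the low edges. Hence each $r'$ lies between $(1-2\delta)^{2h}$ and its reciprocal. Since $(1-2\delta)^{2h}\ge1-4h\delta\ge1/2$, we obtain
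\[|r-1|\le(8h+1)\delta\le17^{h-1}\delta.\]

Now suppose that there is a chord. It splits the cycle into shorter cycles with $2h_1$ and $2h_2$ edges, where $h_1+h_2=h+1$. The alternation makes the chord high in one and low in the other. Its label is at least $1$ or at most $1$, so one of the two cycles, say the first, satisfies the hypothesis. By induction, $|r-1|\le17^{h_1-1}\delta$ on that cycle, including the chord. The second cycle now satisfies the hypothesis with $17^{h_1-1}\delta\le17^{1-h_2}$ in place of $\delta$. On it we get $|r-1|\le17^{h_1+h_2-2}\delta=17^{h-1}\delta$, which completes the induction.

\emph{Step 4: conclusion.} The edges $(t+1,t)$ and $(t,t)$ form a cycle of $\Gamma$, with labels $1$ and $1-g_t/\mu_t$ respectively. Call the former high and the latter low. If $\eta\le17^{1-\ell}$, Step 3 gives $g_t/\mu_t\le17^{\ell-1}\eta$ for all $t$. Otherwise the same inequality holds because $g_t\le\mu_t$. For the $t$ that minimizes $\mu_t$ we conclude that $g_t\le17^{n-1}\varepsilon$. By \eqref{eq:gap} and $n\le2m$,
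\[\theta^m\le3^{m-1}34^{n-1}\varepsilon\le(3\cdot34^2)^m\varepsilon.\]
Thus $V(I)=8n\theta\le27744\,n\,\varepsilon^{1/m}$. Let $\varepsilon$ decrease to $V_k$.
\end{proof}

\begin{proof}[Proof of (2)]
Let agent $i_t$ put mass $1/3$ at $x_{t-1}$ and $2/3$ at $x_t$. The measure with masses proportional to $2^t$ at $x_t$, for $0\le t<\ell$ and $x_0=x_\ell$, is an ur-prior for all the agents except $i_\ell$. By symmetry every proper subgroup has an ur-prior.

Let $E_t$ be the set of states lying in $A_{i_t}\cap A_{i_{t+1}}$ and in no other set of the ring. Every prior for $J$ has $P(E_t)\le P(E_{t-1})$ for some $t$. Its conditionalization on $A_{i_t}$ is then at distance at least $1/3$ from $P_{i_t}$.
\end{proof}

\begin{proof}[Proof of (3)]
Note that $2\le m\le n-1$. Take states $0,1,\dots,n$, and set
\[A_t=\{t,t+1\}\quad(1\le t<n),\qquad A_n=\{0,1,m,n\}\cup\{t:|t-m|\ge k-1\}.\]
A ring must consist of agent $n$ and a run of consecutive agents whose linking states lie outside $A_n$. Since $A_n$ omits at most $k-2$ consecutive states, a ring has length at most $k$.

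Let $\nu(0)=1$ and $\nu(t)=\theta^{\min(t,\,n+1-t)}$ for $t\ge1$, so that $\nu(m)=\theta^m$. Give each agent the normalized restriction of $\nu$, except that agent $m$ first doubles the mass of state $m$. Then
\[\frac{P_n(n)}{P_n(1)}\prod_{t=1}^{n-1}\frac{P_t(t)}{P_t(t+1)}=2,\]
and all $2n$ probabilities here are $\Omega(\theta)$. For the conditionalizations of one prior, the product of the numerators equals the product of the denominators. Hence $V(I)=\Omega(\theta)$.

Now let $|J|\le k$. The agents $1,\dots,n-1$ lie along a path and have an ur-prior, so we may assume that $n\in J$. The elements of $A_n$ nearest to $m$ on either side are $a=\max(1,m-k+1)$ and $b=\min(n,m+k-1)$. Since $n>k$, we have $b-a\ge k$. So some agent $s$ with $a\le s<b$ is absent from $J$. If $s<m$, double $\nu$ on the states $t$ with $s<t\le m$. If $s\ge m$, halve it on those with $m<t\le s$. The resulting measure reproduces $P_t$ exactly for every $t\in J\setminus\{n\}$. On $A_n$ it differs from $\nu$ at most at the state $m$. Thus $V(J)=O(\theta^m)$.
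\end{proof}

\section{The largest filling constants}\label{sec:growth}

We now prove Theorem \ref{thm:intro-growth}. A \emph{cochain} is a weight $g$ with $g(j,i)=-g(i,j)$.

\begin{proof}[Proof of the upper bounds]
Let $\X$ have at most $n$ vertices and $F_k(\X)<\infty$. Let $w$ be a weight as in Lemma \ref{lem:filling}(1), and write $w=g+s$ with $g$ a cochain and $s$ symmetric. The constraints on digons give $0\le s\le1$. The constraints on a cycle and its reverse then give $|g(\tau)|\le|\tau|$ for every short or facial $\tau$. Subtracting a coboundary changes no sum around a cycle, so we may suppose that $g$ vanishes on a maximal forest $T$ of the $1$-skeleton.

As in the greedy spanner construction \cite{ADDJS}, enlarge $T$ to a maximal subgraph $H$ with no cycle of length between $3$ and $k$. The Moore bound \cite{AHL} says that an $n$-vertex graph of girth greater than $2r$ has $O(n^{1+1/r})$ edges. So $H$ has $N=O(n^{1+1/\lfloor k/2\rfloor})$ edges. Each edge $e$ outside $H$ forms a short cycle with a path $\pi e$ in $H$, and $|g(e)-g(\pi e)|\le k$. Put $\pi e=e$ on $H$, and extend $\pi$ linearly to $1$-chains.

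Let $L=k+1$. By Lemma \ref{lem:filling}(2), short cycles and boundaries of $2$-faces span the closed $1$-chains of $\X$. Their images under $\pi$ therefore span the closed $1$-chains of $H$. Each image $z$ is an integer vector with $\|z\|_1\le L^2$ and $|g(z)|\le L+Lk=L^2$. Together with the edges of $T$, these vectors span $\R^N$. Choose a basis among them as the rows of a matrix. Its determinant is a nonzero integer, and its cofactors have absolute value at most $L^{2(N-1)}$. Cramer's rule gives $|g|\le NL^{2N}$ on $H$. Hence $F_k(\X)\le1+k(NL^{2N}+1)$, as required.
\end{proof}

For the lower bounds we double the value of a cochain many times, while keeping its sums around short cycles small. Each doubling uses one triangle of the following structure.

\begin{definition}[Triangle sequence]
A \emph{$k$-sequence of length $M$ and size $v$} is a list of triangles $(a_t,b_t,c_t)$, $1\le t\le M$, in a simple graph $B$ with at most $v$ vertices, such that:
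\begin{enumerate}
\item[(a)] each edge of $B$ lies in exactly one listed triangle;
\item[(b)] each cycle of $B$ of length between $3$ and $k$ is a listed triangle;
\item[(c)] at most $v$ distinct ordered pairs occur as $(a_t,a_{t+1})$ or $(c_t,c_{t+1})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:doubling}
A $k$-sequence of length $M$ and size $v$ yields a contractible $2$-complex $\X$ with at most $4k(k+1)v+1$ vertices and $2^M/(4k+6)\le F_k(\X)<\infty$.
\end{lemma}

\begin{proof}
Take disjoint copies $B^1,B^2,B^3$ of $B$, and put $y_t=2^{t-1}$. Define a cochain $g$ by
\[\begin{array}{c|ccc}
 & a_tb_t & b_tc_t & a_tc_t\\ \hline
B^1 & y_t & 0 & y_t\\
B^2 & 0 & y_t & y_t\\
B^3 & y_t & y_t & 2y_t
\end{array}\]
It is well defined by (a), and by (b) it sums to zero on closed walks of length at most $k$.

\emph{Bridges.} Each of the following four lists matches arcs $pq$ with arcs $p'q'$ of the same value:
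\begin{enumerate}
\item $a_tc_t$ in $B^1$ with $a_tc_t$ in $B^2$;
\item $a_tb_t$ in $B^1$ with $a_tb_t$ in $B^3$;
\item $b_tc_t$ in $B^2$ with $b_tc_t$ in $B^3$;
\item $a_tc_t$ in $B^3$ with $a_{t+1}c_{t+1}$ in $B^1$, for $t<M$.
\end{enumerate}
We build a separate \emph{bridge} for each list. For each distinct pair $(p,p')$ of matched endpoints, add a path $p=p_0,\dots,p_k=p'$, called a \emph{rail}, on which $g=0$. For each matched pair of arcs, join the two rails by the arcs $p_lq_l$ $(0<l<k)$ and $p_lq_{l+1}$ $(0\le l<k)$, all of value $g(pq)$. This produces a strip of triangles from $pq$ to $p'q'$, each with sum zero. No edge is repeated within a list, so different strips use different joining edges. By (c) each bridge has at most $v$ rails, and the resulting graph $G$ has at most $4kv$ vertices.

A closed walk of length at most $k$ in $G$ meets at most one copy of $B$. Slide its vertices along their rails into that copy, or to one end of its bridge if it meets no copy. This preserves the sum of $g$, which is therefore zero.

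\emph{A cone.} Let $Z$ be the set of edges of $G$ with $|g|\le1$. Add a vertex $o$ and, for each vertex $p$ of $G$, a path $p=p^0,p^1,\dots,p^k,o$. These paths form a spanning tree $T$. For each $pq\in Z$, with an orientation chosen arbitrarily, add the edges $p^lq^l$ $(1\le l\le k)$ and $p^lq^{l+1}$ $(0\le l<k)$. Set $g=0$ on all new edges.

A short cycle through $o$ misses $G$ and has sum zero. Any other short cycle projects to a closed walk in $G$ under $p^l\mapsto p$, and this changes the value of each step by at most $1$. So $|g(\tau)|\le|\tau|$ for every short cycle $\tau$.

\emph{The complex.} Start from $T$. As long as some triangle of the graph has sum at most $1$ in absolute value and has exactly two of its edges present, add its third edge and the $2$-face. The final complex $\X$ collapses to $T$. It is thus contractible, and $F_k(\X)<\infty$.

Working downward from the triangle $op^kq^k$ shows that $\X$ contains every $pq\in Z$. In particular it contains all edges of $G$ of value zero, including the rails, and the edge $a_1c_1$ of $B^1$. If it contains one end of a strip, it therefore contains the other.

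Suppose that $\X$ contains $a_tc_t$ in $B^1$. Then it contains $a_tb_t$ in $B^1$ and, using the first bridge, $b_tc_t$ in $B^2$. The next two bridges give $a_tb_t$ and $b_tc_t$ in $B^3$, and hence $a_tc_t$ in $B^3$. If $t<M$, the last bridge gives $a_{t+1}c_{t+1}$ in $B^1$. By induction $\X$ contains the edge $a_Mc_M$ of $B^3$. With $T$, this edge forms a cycle $\gamma$ of length $2k+3$ with $g(\gamma)=2^M$.

Finally, $w=(g+1)/2$ is admissible on $\X$ and satisfies $w(\tau)\le|\tau|$ on short cycles. Since $w(\gamma)\ge2^{M-1}$, Lemma \ref{lem:filling}(1) gives the bound.
\end{proof}

\begin{proof}[Proof of the lower bounds]
By Lemma \ref{lem:doubling} it suffices to construct long $k$-sequences. In each construction, successive available sizes have bounded ratio, so the bounds hold for all large $n$.

\emph{The case $k=2$.} On three disjoint copies of $\{1,\dots,3N\}$, take the triangles $(x,x+s,x+2s)$ with $1\le x,s\le N$, ordered by $s$ and then by $x$. Two vertices determine the triangle, which gives (a), and (b) is vacuous. The pairs in (c) have the form $(y,y+1)$ except when $s$ changes. So we may take $v=9N$, while $M=N^2$.

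\emph{The case $k=4$.} As in \cite{LV}, we use triangles of a polarity graph. For a large prime $p$, join distinct points $(x,y),(x',y')\in\mathbb F_p^2$ when $y+y'=xx'$. Subtracting two such equations shows that distinct points have at most one common neighbor. So there are no $4$-cycles, and distinct triangles share no edge. Any family of triangles therefore satisfies (a) and (b) in its union.

For distinct $x_1,x_2,x_3$, the equations $y_i+y_j=x_ix_j$ determine a unique triangle with these first coordinates. Put $q=(p-1)/2$, and list the triangles with first coordinates $(x,x+s,x+s')$, where $1\le x\le q$ and $1\le s<s'\le q$. Order them by $(s,s')$ and then by $x$. The map
\[\phi(x,y)=(x+1,\ y+x+\tfrac12)\]
is an automorphism of the graph, so it sends each triangle to the next unless $(s,s')$ changes. There are thus at most $p^2+2\binom q2$ pairs in (c). We may take $v=2p^2$, while $M=q\binom q2=\Omega(v^{3/2})$.

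\emph{General $k$.} A Berge cycle of length $\ell\ge2$ in a system of triples consists of $\ell$ distinct vertices in cyclic order and $\ell$ distinct triples, one containing each consecutive pair. We remove the short ones by the usual deletion method. Keep each triple of an $N$-element set independently with probability $\rho=\eta N^{-2+1/(k-1)}$, where $\eta=1/(14k)$. For large $N$ the expected number of triples is at least $\eta N^{k/(k-1)}/7$. The expected number of Berge cycles of length at most $k$ is at most
\[\sum_{\ell=2}^k(N^2\rho)^\ell\le k\eta^2N^{k/(k-1)}=\eta N^{k/(k-1)}/14.\]
Deleting a triple from each, we obtain a system with no such cycle and with $e=\Theta(N^{k/(k-1)})$ triples, where $e\ge N$.

Regard the triples as triangles. They satisfy (a), since there is no Berge cycle of length $2$. They also satisfy (b): in any other cycle of length between $3$ and $k$, replacing each two edges of one triangle by its third edge would give a Berge cycle of length at most $k$.

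Take $d=\lceil e/N\rceil$ disjoint copies of this graph. List the $d$ copies of the first triangle, then those of the second, and so on. Apart from at most $2e$ exceptions, each pair in (c) consists of a vertex and its next copy. Since $dN\le2e$, we may take $v=4e$, while $M=de\ge e^2/N=\Omega(v^{1+1/k})$.
\end{proof}

\section{Directions for future work}\label{sec:future}

Theorem \ref{thm:intro-growth} determines the order of $\log\Phi_k(n)$ only for $k=2$ and $k=4$. The proof bounds it by a multiple of the largest number of edges in a graph of girth greater than $k$. It would be interesting to know whether these quantities have the same order for every even $k$.

The exponent in Theorem \ref{thm:intro-tv} is optimal over all families of $n$ sets without long rings, but a particular family may allow a better one. We have not determined this exponent. Nor have we characterized stability for the whole population when some subpopulation forms a long ring, since the remaining agents may then restrict the credences on the ring.

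Finally, we have assumed a common $\sigma$-algebra. For agents with different $\sigma$-algebras, as proposed in \cite{BMTT}, the maximum of densities used in Theorem \ref{thm:cycle} is no longer available. A stability theorem in that setting would have to account for inconsistent marginals as well as inconsistent odds.

\end{document}
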